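\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Analyticity and decay of the quasi-stationary distribution\\ of subcritical multitype Galton--Watson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hautphenne and Massei bounded from below the radius of convergence of the generating function of the quasi-stationary distribution of a subcritical single-type Galton--Watson process. We determine the exact domain of convergence for positive regular subcritical processes with any finite number of types and a nonlinear offspring generating function. For aperiodic processes we obtain the exponential decay rate of the distribution in every direction interior to the cone spanned by its support. Neither result needs moments beyond the mean. Under an additional Cram\'er condition, which holds for bounded offspring, we determine the probabilities in these directions up to constant factors. We also give a two-type example in which the exponent of the polynomial correction takes a continuum of values as the direction varies.
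\end{abstract}

\section{Introduction}
A population that reproduces too slowly to persist may still be observed for many generations, and its size is then described by a quasi-stationary distribution. The tail of this distribution measures how likely large populations are. It also decides how many probabilities a numerical method has to compute.

We study this tail for subcritical Galton--Watson (GW) processes with $d\ge1$ types. If $P$ is the offspring generating function and $\rho<1$ is the Perron root of the mean matrix, the generating function $G(z)=\sum_k g_kz^k$ of the Yaglom limit satisfies
\[
G(0)=0,\qquad G(P(z))=\rho\,G(z)+1-\rho .
\]
For $d=1$, the finiteness of the moments of $g$ is characterized in \cite{HSV,Bagley}. Hautphenne and Massei \cite[Theorem 2.3 and Corollary 2.4]{HM} proved that the radii of convergence of $P$ and $G$ satisfy
\begin{equation}\label{eq:HM}
r_P>1\quad\Longrightarrow\quad r_G\ge\psi_P>1,
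\end{equation}
where $\psi_P$ is the fixed point of $P$ larger than $1$, or $r_P$ if there is none. This is the basis of their algorithm for computing $g$. They also apply the algorithm to two types, without a corresponding theorem.

We replace \eqref{eq:HM} by sharp statements for every $d$. They involve the set of points with a bounded orbit under the iterates $P^n$, and its logarithmic support function:
\begin{equation}\label{eq:K}
K:=\Big\{x\in[0,\infty)^d:\ \limsup_{n\to\infty}\|P^n(x)\|<\infty\Big\},\qquad
h(k):=\sup_{x\in K}\log x^k .
\end{equation}
For a positive regular process with nonlinear $P$ we prove the following.
\begin{itemize}
\item The domain of convergence of $G$ is the interior of $\{z:|z|\in K\}$ (Theorem~\ref{thm:domain}).
\item If the process is aperiodic, then $\log g_k=-h(k)+o(\|k\|)$ in all directions interior to the cone spanned by the support of $g$ (Theorem~\ref{thm:rate}).
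\item If moreover $P$ is finite near $K$, then in the same directions
\[
g_k\asymp e^{-h(k)}\,\rho^{-n}\,(\det\Sigma)^{-1/2},
\]
where the integer $n\asymp\log\|k\|$ and the matrix $\Sigma$ are explicit in terms of the Jacobians of $P$ along one orbit. When $g$ has full support, this is uniform over all directions, including the coordinate axes (Theorem~\ref{thm:order}).
\end{itemize}
The last statement is the main result. It requires no information on the dynamics of $P$ on the boundary of $K$, which can be chaotic as soon as $d=2$.

The closest earlier results concern supercritical processes. If $d=1$ and $P$ has a fixed point $\psi>1$, then $P(\psi z)/\psi$ is a supercritical generating function. The local estimates of Fleischmann and Wachtel \cite[Theorem 4]{FW}, together with \cite{BB}, then give a power law with a log-periodic factor for $g_k\psi^k$; see also \cite{Odlyzko,Kut1}. We recover this law when $\psi<r_P$, and we do not claim it as new. For several types, Jones \cite{Jones} and Kutsenko \cite{Kut2} study the tails of the scalar martingale limit, and Tan \cite{Tan} studies lower deviations near the Perron direction. Conjugation at a fixed point is adapted to that one direction only. To reach the others we tilt along an arbitrary orbit in the boundary of $K$. The analysis of coefficients in all directions by Pemantle and Wilson \cite{PW} requires a meromorphic continuation of the generating function, which we do not have. Our proofs borrow the decomposition of the Fourier integral by generations from \cite{DS}, and the Cram\'er transform of a sum over ancestors from \cite{FW}.

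Section~\ref{sec:back} fixes the setting. Section~\ref{sec:prop} contains the three results above, and Section~\ref{sec:dir} examines how the polynomial correction depends on the direction. The longer proofs are collected in an appendix.

Inequalities, products, exponentials, logarithms and the modulus $|z|$ of vectors are taken entrywise, and a scalar added to a vector is added to each entry. We write $x^k=\prod_a x_a^{k_a}$, with $0^0=1$. The norm $\|\cdot\|$ of a vector or matrix is the sum of the moduli of its entries, $\|\cdot\|_2$ is the Euclidean norm, $e_1,\dots,e_d$ are the unit vectors and $\one$ is their sum. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp f'$ means $cf'\le f\le Cf'$. Quadratic forms are identified with symmetric matrices.

\subsection{Background}\label{sec:back}
Let $Z_n\in\mathbb N^d$ be the population in generation $n$ and let $\PP_y$ be the law of the process with $Z_0=y$. Thus $P^n_a(x)=\EE_{e_a}x^{Z_n}\in[0,\infty]$ for $x\ge0$. \emph{Throughout, the mean matrix $P'(\one)$ is finite and has a positive power, its Perron root satisfies $\rho<1$, and $P$ is not affine.} In the excluded affine case $G$ is linear.

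By a theorem of Joffe and Spitzer \cite{JS} (see also \cite[Chapter V]{AN}), the limits
\begin{equation}\label{eq:yaglom}
g_k=\lim_{n\to\infty}\PP_{e_a}(Z_n=k\mid Z_n\ne0),\qquad k\ne0,
\end{equation}
exist, do not depend on $a$, and form a probability distribution satisfying
\begin{equation}\label{eq:inv}
\rho^ng_k=\sum_y g_y\PP_y(Z_n=k),\qquad G(P^n(z))=\rho^nG(z)+1-\rho^n .
\end{equation}
Since all coefficients are non-negative, the second identity holds in $[0,\infty]$ for every $z\ge0$. It holds for complex $z$ when the series involved converge absolutely.

Extinction is certain, some type can have two children, and every type leads to every other. Hence there is $r\ge1$ such that
\begin{equation}\label{eq:r}
P^n(0)\ge\tfrac12\one,\qquad \PP_{e_a}(Z_{n,b}\ge2)>0\qquad\text{for all }n\ge r\text{ and all types }a,b .
\end{equation}
Let $S:=\{k:g_k>0\}$. Repeated use of \eqref{eq:r} in \eqref{eq:inv} shows that every $y\in\mathbb N^d$ is dominated by an element of $S$. In particular, if $P(0)>0$, then $S$ consists of the nonzero sums of possible offspring vectors. We say that $g$ has \emph{full support} if $S=\mathbb N^d\setminus\{0\}$. An \emph{interior cone} is a closed cone $\cC$ such that $\cC\setminus\{0\}$ lies in the interior of the convex cone spanned by $S$.

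We use two further conditions, only where they are mentioned.
\begin{itemize}
\item[(A)] \emph{Aperiodicity}: $S$ generates the group $\mathbb Z^d$.
\item[(C)] \emph{Cram\'er condition}: for each $x\in K$ there is $x'>x$ such that $P(x')$ is finite.
\end{itemize}
Condition (C) holds for polynomial, entire and linear fractional $P$. For $d=1$ it reads $1<\psi_P<r_P$.

\section{Properties of $G(z)$}\label{sec:prop}

\subsection{Domain of analyticity}
\begin{theorem}\label{thm:domain}
Let $x\ge0$. If $x\notin K$, then $G(x)=\infty$. If $x\in K$, then $G(\sigma x)<\infty$ for all $\sigma\in[0,1)$. Hence the domain of convergence of $G$ is the interior of $\{z\in\mathbb C^d:|z|\in K\}$. Moreover, $G$ is finite at some point $x>\one$ if and only if $P$ is finite at some such point.
\end{theorem}

For $d=1$ and $r_P>1$, convexity gives $K=[0,\psi_P]$. So $r_G=\psi_P$ in \eqref{eq:HM}.

\begin{remark}
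The two-type method of \cite[Section 4.2]{HM} applies Cauchy's formula on a polydisc of radii $(r_1,r_2)$. By Theorem~\ref{thm:domain}, $G$ is analytic near this closed polydisc exactly when $(r_1,r_2)$ is interior to $K$. The separate restrictions $1<r_a<\psi_{P_a}$ used there do not guarantee this. Indeed, $\psi_{P_2}=\infty$ if $P_2$ is affine, whereas $K\cap[1,\infty)^2$ is bounded by the proof of Lemma~\ref{lem:escape}.
\end{remark}

\subsection{Exponential decay rate}
A domain of convergence does not bound individual coefficients from below. The next theorem does, with no moment assumption beyond the mean.

\begin{theorem}\label{thm:rate}
Assume \textup{(A)} and let $\cC$ be an interior cone. Then
\[
\log g_k=-h(k)+o(\|k\|)\qquad\text{as }\|k\|\to\infty,\ k\in\cC\cap\mathbb N^d .
\]
\end{theorem}

\subsection{Order of the coefficients}
Assume (A) and (C), and let $\Gamma$ be the boundary of $K$ relative to $[0,\infty)^d$. A compact set $X\subset\Gamma$ is called \emph{admissible} if $X\subset(0,\infty)^d$ or if $g$ has full support. For $x\in\Gamma$ and $l\ge0$ put
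\[
B_l:=(P^l)'(x)\diag(x),\qquad \mu_l:=\|B_l\| .
\]

\begin{lemma}\label{lem:normal}
Assume \textup{(A)} and \textup{(C)}. The set $\Gamma$ consists of the points of $K$ whose orbit does not converge to $\one$. If $x$ belongs to an admissible set, then the $\mu_l$ are positive and grow exponentially, and the rows of $B_l$, normalized to have sum $1$, converge to a common vector $\xi(x)$. If $x>0$, then $\xi(x)>0$ and $h(\xi(x))=\xi(x)\cdot\log x$.
\end{lemma}

Thus $\xi(x)$ is an outer normal to $K$ in logarithmic coordinates. For $N\ge1$ define
\[
n(x,N):=\min\{l\ge1:\mu_l\ge N\},\qquad
\Sigma(x,N):=I+N\diag(x)+N\sum_{l=1}^{n(x,N)}\frac{B_l^\top B_l}{\mu_l}.
\]

\begin{theorem}\label{thm:order}
Assume \textup{(A)} and \textup{(C)}.
\begin{itemize}
\item[(i)] Let $X$ be admissible and $\kappa\ge0$. For all $x\in X$, all large $N$ and all $k\in\mathbb N^d$ with $|k-N\xi(x)|\le\kappa\sqrt{N\xi(x)}$ entrywise,
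\begin{equation}\label{eq:main}
g_k\asymp\frac{x^{-k}\,\rho^{-n(x,N)}}{\sqrt{\det\Sigma(x,N)}} .
\end{equation}
The constants and the threshold for $N$ depend only on $P$, $X$ and $\kappa$.
\item[(ii)] Let $\cC$ be an interior cone, or let $\cC=[0,\infty)^d$ if $g$ has full support. For $0\ne k\in\cC\cap\mathbb N^d$ the supremum in \eqref{eq:K} is attained. The maximizers $x$ lie in one admissible set and satisfy $k=\|k\|\xi(x)$. Consequently \eqref{eq:main} holds with $N=\|k\|$ and $x^{-k}=e^{-h(k)}$, uniformly for all large $k\in\cC\cap\mathbb N^d$.
\end{itemize}
\end{theorem}

The proof explains the formula. Up to a constant factor, $g_k$ is accounted for by populations that descend from a bounded number of ancestors about $n$ generations earlier. After tilting, the descendants form a supercritical process in a varying environment, and each term of the sum in $\Sigma$ measures the fluctuations created in one generation.

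\section{Dependence on the direction}\label{sec:dir}

\subsection{Lyapunov exponents}
Let $\mathsf s_1(B)\ge\dots\ge\mathsf s_d(B)$ denote the singular values of a matrix $B$.

\begin{corollary}\label{cor:lyap}
Assume \textup{(A)} and \textup{(C)}. Let $0<x\in\Gamma$ be such that the limits $\chi_a=\lim_l l^{-1}\log\mathsf s_a(B_l)\in[-\infty,\infty)$ exist for all $a$. Then, for $k=N\xi(x)+O(\sqrt N)$,
\[
g_k=x^{-k}N^{\gamma+o(1)},\qquad
\gamma=\frac{\log(1/\rho)}{\chi_1}-\sum_{a=1}^d\max\Big\{\frac12,\frac{\chi_a}{\chi_1}\Big\}.
\]
\end{corollary}

\begin{proof}
We have $\chi_1>0$, $\mu_n\asymp N$ and $n\sim\log N/\chi_1$. Since $\Sigma\ge c(NI+B_n^\top B_n)$ as quadratic forms,
\[
\det\Sigma\ge c\prod_a\big(N+\mathsf s_a(B_n)^2\big)=\prod_aN^{\max\{1,2\chi_a/\chi_1\}+o(1)} .
\]
For a product $B_l$ of bounded matrices whose exponents $\chi_a$ exist, there is an orthonormal basis $(v_a)$ with $l^{-1}\log\|B_lv_a\|\to\chi_a$ \cite[Proposition 1.3]{Ruelle}. Then $v_a^\top\Sigma v_a\le N^{\max\{1,2\chi_a/\chi_1\}+o(1)}$, and Hadamard's inequality gives the matching upper bound. Now apply \eqref{eq:main}.
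\end{proof}

The threshold $1/2$ is the one found by Kesten and Stigum \cite{KS} for the fluctuations of supercritical multitype processes.

\subsection{Convergent orbits}
Below this threshold, and along convergent orbits, \eqref{eq:main} can be refined to an asymptotic equivalence.

\begin{theorem}\label{thm:exact}
Assume \textup{(A)} and \textup{(C)}. Let $0<x\in\Gamma$ satisfy $\sum_l\|P^l(x)-\psi\|<\infty$ for a fixed point $\psi$. Let $\lambda$ be the Perron root of $P'(\psi)$, and suppose that the other eigenvalues have modulus less than $\sqrt\lambda$. Put $\alpha:=\log(1/\rho)/\log\lambda$. There is a continuous function $\Omega:(0,\infty)\to(0,\infty)$, with $\Omega(\lambda N)=\Omega(N)$, such that
\[
g_k=\big(\Omega(N)+o(1)\big)\,x^{-k}N^{\alpha-(d+1)/2}
\]
as $N=\|k\|\to\infty$ with $k=N\xi(x)+o(\sqrt N)$.
\end{theorem}

\begin{remark}
For $d=1$, under (A) and (C), this is the law $g_k\sim\Omega(k)k^{\alpha-1}\psi_P^{-k}$ mentioned in the introduction. The bound $O(\psi_P^{-k})$ stated in \cite[Remark 2.5]{HM} therefore needs a polynomial correction when $\rho P'(\psi_P)<1$. This happens for every aperiodic quadratic $P$, since then $P'(\psi_P)=2-\rho$.
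\end{remark}

\begin{example}
For the linear fractional process of \cite[Example 4.1]{HM} one finds $\rho=2/3$ and $K=\{x\ge0:x_1+x_2\le8\}$. Orbits in $\Gamma$ converge geometrically to $\psi=(4,4)$, where the eigenvalues are $3/2$ and $1/6$. Hence $\alpha=1$ and $g_k\asymp x^{-k}N^{-1/2}$ in the direction $x/8>0$. This agrees with Stirling's formula applied to the explicit expression $g_k=3\binom N{k_1}8^{-N}$.
\end{example}

\subsection{A continuum of exponents}
No formula with finitely many exponents can replace \eqref{eq:main}. Consider
\[
P_1(z)=c_1+\varepsilon(z_1+z_2)+\varepsilon^4z_1^3z_2^2,\qquad
P_2(z)=c_2+\varepsilon(z_1+z_2)+e^{-12}\varepsilon^4(z_1^5+z_2^5),
\]
where $c_1,c_2$ are determined by $P(\one)=\one$. For small $\varepsilon>0$ this process is subcritical with $\rho\sim2\varepsilon$, it satisfies (C), and $g$ has full support.

\begin{proposition}\label{prop:cont}
For small $\varepsilon>0$ there is a nondegenerate interval of numbers $\gamma$, each of which admits a direction $\xi>0$ with $g_{\lfloor N\xi\rfloor}=e^{-Nh(\xi)}N^{\gamma+o(1)}$.
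\end{proposition}

\begin{proof}
Use the coordinates $u=\log(\varepsilon x_1)$, $v=\log(x_2/x_1)$ on the rectangle $\mathcal R=[-6,6]\times[-10,7]$. There $P$ takes the form $T+E$, where $\|E\|_{C^1}=O(\varepsilon)$ and
\[
T(u,v)=(5u+2v,f(v)),\qquad f(v)=\log(e^{3v}+e^{-2v})-12 .
\]
We have $2.6<f'<3$ on $[\frac12,\frac{13}2]$ and $-2<f'<-1.8$ on $[-\frac{39}4,-\frac34]$. The image of each interval contains $[-10.4,7.4]$. So $T$ has two inverse branches $T_\pm^{-1}$ which map a neighborhood of $\mathcal R$ into $\mathcal R$, with Lipschitz constant at most $5/9$ in the maximum norm. Solving $p=T_\pm^{-1}(p'-E(p))$ by the contraction principle gives two contracting inverse branches $\mathcal R\to\mathcal R$ of $P$.

Composing these branches yields a continuous map $\omega\mapsto x(\omega)$ on $\{+,-\}^{\mathbb N}$ that carries the shift to $P$. The orbits of these points stay in $\mathcal R$, away from $\one$, so they lie in $\Gamma$.

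Let the symbols of $\omega$ be independent and equal to $+$ with probability $p\in[0,1]$. By the Furstenberg--Kesten theorem \cite{FK} and the ergodic theorem, $\chi_1$ and $\chi_1+\chi_2=\EE\log|\det P'(x(\omega))|$ exist and are almost surely constant. The second quantity is continuous in $p$, because the determinant does not vanish. The entries of $P'$ are bounded above and below on $\mathcal R$, so $b_l:=\EE\log\|(P^l)'(x(\omega))\|$ satisfies $b_{l+j}=b_l+b_j+O(1)$ uniformly in $p$. Hence $\chi_1=b_l/l+O(1/l)$ is also continuous in $p$, and so is the exponent $\gamma(p)$ of Corollary~\ref{cor:lyap}.

For $p=0,1$ the point $x(\omega)$ is fixed, with eigenvalues $5+O(\varepsilon)$ and $f'(v)+O(\varepsilon)$. Since $\varepsilon\log(1/\rho)\to0$ and $2<\sqrt5<2.6$, we get
\[
\gamma(0)-\gamma(1)\ge\log_52.6-\tfrac12-o(1)>0\qquad(\varepsilon\to0).
\]
The intermediate value theorem, Corollary~\ref{cor:lyap} and Lemma~\ref{lem:normal} give the claim.
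\end{proof}

\section{Conclusions}
The bounded orbits of $P$ determine the domain of convergence of $G$. For aperiodic processes they also determine the exponential decay of $g$ in all interior directions. Under the Cram\'er condition, $O(\log\|k\|)$ Jacobians along one orbit then give $g_k$ up to a constant factor. We have not made the constants explicit, and we have not determined the subexponential factor when the Cram\'er condition fails.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:domain}}
\begin{lemma}\label{lem:escape}
There is $R$ such that, for each $x\ge0$, either $P^n(x)\le R\one$ for all $n\ge r$, or all entries of $P^n(x)$ tend to infinity.
\end{lemma}

\begin{proof}
By \eqref{eq:r}, keeping one monomial for each $n,a,b$, we have $P^n(v)\ge c(\max_bv_b)^2\one$ for $v\ge\frac12\one$ and $r\le n<2r$. Let $R=\max\{1,2/c\}$. If $\max_bv_b>R$, then $P^n(v)\ge2(\max_bv_b)\one$ for these $n$, and by iteration all entries of $P^n(v)$ tend to infinity. Apply this to $v=P^j(x)\ge\frac12\one$, $j\ge r$.
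\end{proof}

Thus $K$ is closed, by Fatou's lemma, and it does not change when $P$ is replaced by an iterate. Neither does $g$, and (C) passes to iterates by continuity. Also, $0\le x'\le x\in K$ implies $x'\in K$.

Fix a finite set $S_0\subset S$. \emph{From now on we replace $P$ by an iterate for which $r=1$ and every $P_a$ contains the monomials $z^y$, $y\in S_0$.} This is possible by \eqref{eq:yaglom}. The effect on $n(x,N)$ and $\Sigma(x,N)$ is checked at the end of Section~\ref{sec:dyn}. We then have
\begin{gather}
P(v+w)\ge P(v)+c\|w\|\one\qquad(v\ge\tfrac12\one,\ w\ge0),\label{eq:pos}\\
g_k\ge c_y\,\rho^{-j}\,\PP_y(Z_j=k)\qquad(y\in\mathbb N^d,\ k\ne0,\ j\ge1),\label{eq:anc}
\end{gather}
with $c_y>0$. To get \eqref{eq:anc}, keep one term $y'\in S$ with $y'\ge y$ in \eqref{eq:inv}, and let the extra ancestors be childless.

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Every type occurs in $S$, so $G(v)\ge c\|v\|$ for $v\ge\frac12\one$. If $G(x)<\infty$, then $G(P^n(x))$ is bounded by \eqref{eq:inv}, and hence $x\in K$.

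Now let $x\in K$ and $v=\sigma x$. Put $\alpha_n=P^n(v)-P^n(0)$ and $\beta_n=\one-P^n(0)$. The ratio $\|\alpha_n\|/\|\beta_n\|$ is a weighted average of the numbers $\EE_{e_a}(v^{Z_n}\mid Z_n\ne0)$. By \eqref{eq:yaglom} and Fatou's lemma it suffices to bound it.

Suppose first that $P^n(v)$ has an entry at most $1$ for every $n\ge1$. By \eqref{eq:pos}, $\alpha_{n+1}\ge c\|\alpha_n\|\one$. Some entry of $\alpha_{n+1}$ is at most $\|\beta_{n+1}\|\le\|\beta_n\|$, so the ratio is at most $1/c$.

Otherwise $\one<P^j(v)<P^j(x)=:\one+w$ for some $j\ge1$. Then $P$ is analytic at $\one$, which is an attracting fixed point. The functions $\tau\mapsto P^n(\one+\tau w)-\one$ are power series with non-negative coefficients. They are bounded at $\tau=1$ and tend to $0$ for small $\tau>0$. So each coefficient tends to $0$, and the functions tend to $0$ for every $\tau\in[0,1)$. Therefore $P^n(v)\to\one$. If $\ell$ is a left Perron vector of $P'(\one)$, then
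\[
\ell\cdot\big(P(\one+w')-\one\big)=\rho\,(\ell\cdot w')\big(1+O(\|w'\|)\big)
\]
for small $w'\ge0$ and for small $w'\le0$. Both orbits $P^n(v)$ and $P^n(0)$ converge geometrically, so $\|P^n(v)-\one\|\asymp\rho^n\asymp\|\beta_n\|$ for large $n$. The ratio is again bounded.

For the last assertion we use the original $P$. If $P$ is finite at a point larger than $\one$, and $u$ is a right Perron vector of $P'(\one)$, then $P(\one+\tau u)\le\one+\tau u$ for small $\tau>0$. So $\one+\tau u\in K$. Conversely, if $x>\one$ and $G(x)<\infty$, then $G(P(x))<\infty$, so $P(x)$ is finite.
\end{proof}

\subsection{Dynamics on $\Gamma$}\label{sec:dyn}
In Sections~\ref{sec:dyn}--\ref{sec:proof} we assume (A) and (C). We choose $S_0$ so that it generates $\mathbb Z^d$, and so that it contains $e_1,\dots,e_d$ if $g$ has full support. If an interior cone $\cC$ is given, compactness allows us to assume also that $\cC\setminus\{0\}$ is interior to the cone spanned by $S_0$.

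\begin{proof}[Proof of Lemma~\ref{lem:normal}]
By (C), the basin of attraction of $\one$ is relatively open, so it lies in the relative interior of $K$. Conversely, let $x$ be in this interior. Then $G(x)<\infty$ and $G(P^n(x))\to1$. Each limit point $v$ of the orbit satisfies $v\ge\lim P^n(0)=\one$ and $G(v)\le1$, so $v=\one$. This proves the first claim, and shows that $P(\Gamma)\subset\Gamma$.

The closed set $\Gamma$ is at a positive distance from $\one$. By \eqref{eq:pos},
\[
P^{n+1}(x)\ge P^{n+1}(0)+c\|P^n(x)-P^n(0)\|\one\ge(1+c')\one
\]
for all $x\in\Gamma$ once $n$ is large, with $c'>0$. Passing to a further iterate, we may assume that
\[
P(\Gamma)\subset\Gamma_*:=\Gamma\cap[1+c',R]^d .
\]
Let $\Lambda(\theta):=\log P(e^\theta)$. This map is analytic, with bounded derivatives, on a complex neighborhood of the compact set $\log\Gamma_*$. On $\log\Gamma_*$ the entries of $\Lambda'$ lie in $[c,C]$. The Hessians of the $\Lambda_a$ are uniformly positive definite there, being covariance matrices of laws that charge $0$ and $S_0$.

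Fix an admissible $X$. All constants below are uniform in $x\in X$. Define
\[
\theta_j:=\log P^j(x),\quad M_j:=\Lambda'(\theta_j)\quad(j\ge1),\qquad M_0:=\diag(P(x))^{-1}B_1 .
\]
Put $A_0:=I$ and $A_j:=M_{j-1}\cdots M_0=\diag(e^{-\theta_j})B_j$. For $\theta\in\log\Gamma_*$, the function $\sigma\mapsto\Lambda_a(\sigma\theta)$ is strictly convex and vanishes at $0$. By compactness there is $\lambda_0>1$ with $M_j\theta_j\ge\lambda_0\theta_{j+1}$. Convexity also gives
\begin{equation}\label{eq:trap}
|z|\le e^{\sigma\theta_j}\ \Longrightarrow\ |P(z)|\le e^{\sigma\theta_{j+1}}\qquad(0\le\sigma\le1).
\end{equation}
The entries of a product of matrices with entries in $[c,C]$ are comparable to each other. Moreover $(M_0)_{ab}\asymp x_b$ by admissibility, and $\|x\|\asymp1$. Therefore
\begin{equation}\label{eq:mu}
(A_j)_{ab}\asymp\mu_jx_b,\qquad (M_{j-1}\cdots M_l)_{ab}\asymp\frac{\mu_j}{\mu_l},\qquad
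c\lambda_0^{j-l}\le\frac{\mu_j}{\mu_l}\le C^{j-l}.
\end{equation}
Here $j>l\ge0$, with $l\ge1$ in the middle relation.

A matrix with entries in $[c,C]$ maps the non-negative cone to a set of bounded diameter in Hilbert's projective metric, and contracts this metric by a factor bounded away from $1$ \cite[Chapter 3]{Seneta}. So, for each $l\ge1$, the normalized rows of $M_{j-1}\cdots M_l$ have a common limit as $j\to\infty$. Multiplying by $M_0$ gives the same for $l=0$, and this defines $\xi=\xi(x)$. For given $N$, rescaling these limits yields row vectors $\nu_l$ with
\begin{equation}\label{eq:nu}
\nu_0=N\xi\asymp Nx^\top,\qquad \nu_l=\nu_{l+1}M_l\quad(l\ge0),\qquad \nu_l\asymp\frac N{\mu_l}\one^\top\quad(l\ge1).
\end{equation}
Finally let $x>0$. If $\xi\cdot t>0$, then $\log P^j(xe^t)\ge\theta_j+A_jt\to\infty$ by convexity, so $xe^t\notin K$. Hence $h(\xi)=\xi\cdot\log x$.
\end{proof}

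We measure perturbations of $x$ with the quadratic forms
\[
q_0(t):=\sum_bx_b|t_b|^2,\qquad q_l(t):=\|A_lt\|_2^2\quad(l\ge1),\qquad
Q_j:=\sum_{l=0}^{j-1}\frac{\mu_j}{\mu_l}\,q_l\quad(j\ge1),
\]
and we put $\Delta_j:=\det(I+Q_j)^{1/2}$. From $q_j\le Cq_{j-1}$ and \eqref{eq:mu} we get, for $1\le l\le j$ and fixed $\beta>1$,
\begin{equation}\label{eq:Q}
q_j\le CQ_j,\qquad Q_{j+1}\asymp Q_j,\qquad Q_l\le\frac{\mu_l}{\mu_j}Q_j,\qquad
\sum_{l=1}^{j}\frac{\mu_j}{\mu_l}Q_l(t)^\beta\le CQ_j(t)^\beta .
\end{equation}
For $n=n(x,N)$ we have $\mu_n\asymp N$ and $\Sigma(x,N)\asymp I+Q_n$ as quadratic forms. So \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
g_kx^k\asymp\rho^{-n}/\Delta_n .
\end{equation}

It remains to justify the passage to an iterate $P^p$. For the original map, $B_{l+1}=P'(P^l(x))B_l$, with a bounded non-negative factor. Thus $\mu_{l+1}\le C\mu_l$ and $\|B_{l+1}t\|\le C\|B_lt\|$. By \eqref{eq:mu} for the iterate, $\mu_l\asymp\mu_{pj}$ and $\|B_lt\|\le C\|B_{pj}t\|$ whenever $pj\le l\le p(j+1)$. Hence $\rho^{-n}$ and the form $\Sigma$ change only by bounded factors. The rows of $B_l$ are non-negative combinations of those of $B_{pj}$, so $\xi$ does not change.

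\subsection{Estimates on the torus}
Let $\TT:=[-\pi,\pi]^d$. Let $\eta_a$ be a random vector with generating function $P_a(xz)/P_a(x)$. Its mean is row $a$ of $M_0$, and $\EE\eta_{a,b}^3\le Cx_b$. Since $\PP(\eta_a=0)\ge c$, both cases of admissibility give
\begin{equation}\label{eq:first}
1-|\EE e^{\ii t\cdot\eta_a}|^2\ge c\sum_{y\in S_0}x^y\big(1-\cos(t\cdot y)\big)\ge c\,q_0(t),\qquad t\in\TT .
\end{equation}
Define vector-valued quadratic forms by $H_0(t):=(\operatorname{Var}(t\cdot\eta_a))_a$ and $H_l(t):=\Lambda''(\theta_l)[t,t]$ for $l\ge1$. They extend polynomially to complex $t$. For real $t$ and all $l\ge0$ we have $H_l(A_lt)\asymp q_l(t)\one$.

\begin{lemma}\label{lem:exp}
There is $\varepsilon>0$ with the following property. If $t\in\TT$ and $Q_j(t)\le\varepsilon$, then $P^l(xe^{\ii t})=e^{\theta_l+w_l}$ for $1\le l\le j$, where $w_l=\ii A_lt+O(Q_l(t))$. With $w_0:=\ii t$, the remainders $\delta_l:=w_{l+1}-M_lw_l$ satisfy
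\begin{equation}\label{eq:delta}
\delta_l=-\tfrac12H_l(A_lt)+O\big(Q_l(t)^{3/2}\big),\qquad 1\le l<j .
\end{equation}
If $X\subset(0,\infty)^d$, the same holds for complex $t$ with $Q_j(t)\le\varepsilon$, and \eqref{eq:delta} also holds for $l=0$ with error $O(Q_1(t)^{3/2})$.
\end{lemma}

\begin{proof}
We omit the argument $t$. By \eqref{eq:Q}, $Q_l\le C\varepsilon$ for $l\le j$. Taylor's formula gives $\delta_0=O(q_0)$. For $l\ge1$ it gives $\delta_l=\frac12H_l(w_l)+O(\|w_l\|^3)$ as long as $w_l$ is small. Also
\begin{equation}\label{eq:duhamel}
w_l-\ii A_lt=\sum_{p<l}M_{l-1}\cdots M_{p+1}\delta_p,
\end{equation}
and the matrix in front of $\delta_p$ has row sums of order $\mu_l/\mu_p$. Suppose that $\|w_p-\ii A_pt\|\le LQ_p$ for $1\le p<l$. For small $\varepsilon$ we then have $\|\delta_p\|\le C(q_p+L^2Q_p^2)$, and \eqref{eq:Q} yields
\[
\|w_l-\ii A_lt\|\le C_0Q_l+C_0L^2Q_l^2,
\]
with $C_0$ independent of $L$. The induction closes if $L=2C_0$ and $\varepsilon$ is small. Inserting this bound in Taylor's formula, and using $q_l\le CQ_l$, gives \eqref{eq:delta}. If $X\subset(0,\infty)^d$, then $q_0\asymp\|t\|^2$ and $\Lambda$ is analytic near $\log X$, so the step $l=0$ can be treated like the others. Those steps do not use that $t$ is real.
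\end{proof}

\begin{lemma}\label{lem:mod}
For $j\ge1$ and $t\in\TT$, the map $\zeta\mapsto P^j(xe^{\ii t+\zeta})$ is analytic in the disc $|\zeta|\le c/\mu_j$, where
\begin{equation}\label{eq:mod}
|P^j(xe^{\ii t+\zeta})|\le\exp\Big\{\big(1-c\min\{1,Q_j(t)\}+C\mu_j|\zeta|\big)\theta_j\Big\}.
\end{equation}
For real $\zeta$ in this disc,
\begin{equation}\label{eq:radial}
\log P^j(xe^\zeta)=\theta_j+\zeta A_j\one+O(\mu_j^2\zeta^2).
\end{equation}
\end{lemma}

\begin{proof}
First let $\zeta=0$. If $Q_j(t)\le\varepsilon$, then \eqref{eq:first}, \eqref{eq:delta}, \eqref{eq:duhamel} and \eqref{eq:Q} give $\re w_j\le(-cQ_j+CQ_j^{3/2})\one$. This proves \eqref{eq:mod} after decreasing $\varepsilon$. If $Q_j(t)>\varepsilon$, then either $Q_1(t)>\varepsilon$, or $c\varepsilon\le Q_l(t)\le\varepsilon$ for some $l<j$. By \eqref{eq:first} or by the case just treated, $|P^l(xe^{\ii t})|\le e^{(1-c)\theta_l}$ for some $l\le j$. Then \eqref{eq:trap} carries the bound to $j$.

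Next put $v_l:=\log P^l(xe^{|\zeta|})-\theta_l\ge0$. We have $v_1=O(|\zeta|)$, and $v_{l+1}\le(1+C\|v_l\|)M_lv_l$ as long as $v_l$ is small. Since $\sum_{l\le j}\mu_l\le C\mu_j$, induction gives $v_l\le2M_{l-1}\cdots M_1v_1=O(\mu_l|\zeta|)$ for $l\le j$, provided $\mu_j|\zeta|$ is small. The coefficients of $P^j$ are non-negative, so
\[
|P^j(xe^{\ii t+\zeta})-P^j(xe^{\ii t})|\le P^j(xe^{|\zeta|})-P^j(x)\le C\mu_j|\zeta|\one .
\]
This proves analyticity and \eqref{eq:mod}. Cauchy's estimate on a smaller disc gives \eqref{eq:radial}.
\end{proof}

Let $U_j:=\{t\in\TT:Q_l(t)<1\text{ for }1\le l<j\}$, so that $U_1=\TT$. On $U_j$ we have $\|t\|^2+Q_j(t)\le C$, and hence $\operatorname{vol}U_j\le C/\Delta_j$. Since $\Delta_{j+1}\le C\Delta_j$, by \eqref{eq:mu} we can fix an integer $s\ge1$ such that
\begin{equation}\label{eq:s}
\mu_l^s\operatorname{vol}U_l\le C\,2^{l-j}\mu_j^s/\Delta_j,\qquad 1\le l\le j .
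\end{equation}
By \eqref{eq:mod} and \eqref{eq:trap} there are $\sigma_0<1$ and $c_0>0$ such that
\begin{equation}\label{eq:shell}
|P^j(xe^{\ii t+\zeta})|\le e^{\sigma_0\theta_j}\qquad\text{for }t\in U_l\setminus U_{l+1},\quad|\zeta|\le c_0/\mu_l,\quad j\ge l .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:proof}
\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
By Theorem~\ref{thm:domain}, $F_t(\zeta):=G(xe^{\ii t+\zeta})$ is analytic for $\re\zeta<0$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\|k\|^se^{-\|k\|/N}g_kx^k=(2\pi)^{-d}\int_\TT F_t^{(s)}(-1/N)\,e^{-\ii k\cdot t}\,dt .
\end{equation}
For fixed $\sigma\in[0,1)$, the set $\{v^\sigma:v\in\Gamma_*\}$ of entrywise powers is a compact subset of the interior of $K$, so $G$ is bounded on it. By \eqref{eq:radial} and monotonicity, for each $\tau>0$ there is $\sigma<1$ with
\begin{equation}\label{eq:inside}
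P^n(xe^{-\tau/N})\le e^{\sigma\theta_n}.
\end{equation}
Take $\tau=1/2$. Then \eqref{eq:inv} gives $|F_t(\zeta)|\le C\rho^{-n}$ for $\re\zeta\le-1/(2N)$. By Cauchy's estimate,
\begin{equation}\label{eq:all}
|F_t^{(s)}(-1/N)|\le C\rho^{-n}N^s,\qquad t\in\TT .
\end{equation}
We claim that
\begin{equation}\label{eq:far}
|F_t^{(s)}(-1/N)|\le C\rho^{-n}\mu_l^s,\qquad t\in U_l\setminus U_{l+1},\quad l<n .
\end{equation}
If $\mu_l>c_0N/2$, this follows from \eqref{eq:all}. Otherwise use
\[
F_t(\zeta)=1+\rho^{-l}\big(G(P^l(xe^{\ii t+\zeta}))-1\big).
\]
By \eqref{eq:shell}, the right side is analytic and $O(\rho^{-l})$ in the disc $|\zeta|\le c_0/\mu_l$. The point $-1/N$ lies in the disc of half that radius, so Cauchy's estimate proves \eqref{eq:far}.

Integrate \eqref{eq:all} over $U_n$ and \eqref{eq:far} over the rest of $\TT$. By \eqref{eq:s}, the right side of \eqref{eq:fourier} is $O(\rho^{-n}N^s/\Delta_n)$. Since $\|k\|\asymp N$, the upper bound follows.
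\end{proof}

The lower bound rests on a local limit estimate for the descendants of suitably chosen ancestors. It has a Poisson part, because some entries of $k$ may stay bounded.

\begin{lemma}\label{lem:llt}
There are $m_0,c>0$ with the following property. Let $x,N,k$ be as in Theorem~\ref{thm:order}\textup{(i)}, let $j\ge1$ satisfy $m:=N/\mu_j\ge m_0$, and put $y:=\lfloor\nu_j\rfloor$. Then
\[
x^ke^{-y\cdot\theta_j}\,\PP_y(Z_j=k)\ge c\det(I+mQ_j)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The left side equals $\PP(Y=k)$, where the random vector $Y$ is defined by
\[
\Phi_t(\zeta):=\EE e^{\ii t\cdot Y+\zeta\|Y\|}=\big(P^j(xe^{\ii t+\zeta})e^{-\theta_j}\big)^y .
\]
Take any sequence of data $(x,N,k,j)$ with $m\to\infty$; then also $N\to\infty$. It suffices to find a subsequence along which $\PP(Y=k)\det(I+mQ_j)^{1/2}$ stays away from $0$. We may assume that there is a set $\mathcal I$ of types such that $\nu_{0,b}\to\infty$ for $b\notin\mathcal I$, while $\nu_{0,b}\to\beta_b<\infty$ and $k_b$ is constant for $b\in\mathcal I$. The hypothesis on $k$ forces $k_b=0$ if $\beta_b=0$.

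\emph{Step 1: rescaling.} Write $t=t'+t''$, with $t'$ supported on $\mathcal I$ and $t''$ on its complement. Define
\[
V(t''):=\sum_{l<j}\nu_{l+1}H_l(A_lt'')\asymp mQ_j(t'').
\]
We have $V(t'')\ge c\sum_{b\notin\mathcal I}\nu_{0,b}t_b^2$, so the least eigenvalue of $V$ tends to infinity. For $b\in\mathcal I$ we have $x_b=O(1/N)$. Hence $Nq_0(t')=O(\|t'\|^2)$ and, by \eqref{eq:mu},
\begin{equation}\label{eq:rare}
\sum_{1\le l<j}\frac N{\mu_l}q_l(t')=O(\|t'\|^2/m).
\end{equation}
It follows that $\|t\|^2+mQ_j(t)\asymp\|t'\|^2+V(t'')$, and thus $\det(I+mQ_j)\asymp\det V$. Substitute $t''=V^{-1/2}u$. By the hypothesis on $k$ and the Cauchy--Schwarz inequality, the linear forms $u\mapsto(k-\nu_0)\cdot t''$ have bounded norms. We may assume that they converge to $u\mapsto z_0\cdot u$.

\emph{Step 2: the pointwise limit.} Fix $t'$ and $u$. Then $t''\to0$ and $Q_j(t)=O(1/m)$, so Lemma~\ref{lem:exp} applies and $w_j\to0$. By \eqref{eq:nu},
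\[
y\cdot w_j=\nu_jw_j+o(1)=\ii\nu_0t+\sum_{l<j}\nu_{l+1}\delta_l+o(1).
\]
By \eqref{eq:delta}, \eqref{eq:Q} and \eqref{eq:rare}, the terms with $l\ge1$ add up to
\[
-\tfrac12\sum_{1\le l<j}\nu_{l+1}H_l(A_lt'')+O(m^{-1/2}).
\]
For $l=0$ we expand $P_a$ to first order in the variables indexed by $\mathcal I$, which are $O(1/N)$. Since $t''\to0$, this gives
\[
\EE e^{\ii t\cdot\eta_a}=\EE e^{\ii t''\cdot\eta_a}+\sum_{b\in\mathcal I}(M_0)_{ab}(e^{\ii t_b}-1)+o(1/N).
\]
Also $\EE|t''\cdot\eta_a|^3\le C\|t''\|q_0(t'')=o(1/N)$. Taking logarithms and using $\nu_1M_0=\nu_0$, we obtain
\[
\nu_1\delta_0=-\tfrac12\nu_1H_0(t'')+\sum_{b\in\mathcal I}\beta_b(e^{\ii t_b}-1-\ii t_b)+o(1).
\]
Altogether,
\begin{equation}\label{eq:limit}
\Phi_t(0)e^{-\ii k\cdot t}\longrightarrow
\exp\Big\{-\tfrac12\|u\|_2^2-\ii z_0\cdot u+\sum_{b\in\mathcal I}\big(\beta_b(e^{\ii t_b}-1)-\ii k_bt_b\big)\Big\}.
\end{equation}
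Next, $yA_j\one=N+O(\mu_j)$, so \eqref{eq:radial} gives $\EE e^{\tau\|Y\|/N}\to e^\tau$ for every real $\tau$. Thus $\EE|(\|Y\|/N)^s-1|\to0$. Therefore \eqref{eq:limit} remains true with $N^{-s}\Phi_t^{(s)}(0)$ in place of $\Phi_t(0)$.

\emph{Step 3: inversion.} We have $\|k\|/N\to1$ and
\[
(\|k\|/N)^s\,\PP(Y=k)=(2\pi)^{-d}\int_\TT N^{-s}\Phi_t^{(s)}(0)e^{-\ii k\cdot t}\,dt .
\]
Recall that $y\asymp m\one^\top$. On $U_l\setminus U_{l+1}$, with $l<j$, the integrand is $O(e^{-cm}(\mu_l/N)^s)$ by \eqref{eq:shell} and Cauchy's estimate. By \eqref{eq:s} these sets contribute $O(e^{-cm}/\Delta_j)$. This is $o((\det V)^{-1/2})$, because $\det V\le Cm^d\Delta_j^2$.

On $U_j$ we use \eqref{eq:mod} and Cauchy's estimate on the disc $|\zeta|\le1/N$. They bound the integrand by $Ce^{-cmQ_j(t)}\le Ce^{-c\|u\|^2}$. Every fixed $(t',u)$ eventually corresponds to a point of $U_j$. By dominated convergence,
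\[
\PP(Y=k)\sqrt{\det V}\longrightarrow(2\pi)^{-(d-\#\mathcal I)/2}e^{-\|z_0\|_2^2/2}\prod_{b\in\mathcal I}e^{-\beta_b}\frac{\beta_b^{k_b}}{k_b!}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
For large $N$, let $j\ge1$ be the largest index with $\mu_j\le N/m_0$. By \eqref{eq:mu} we have $m\asymp1$, $|n-j|\le C$ and $\|y\|\le C$. Lemma~\ref{lem:llt} gives
\begin{equation}\label{eq:lower}
\PP_y(Z_j=k)\ge c\,x^{-k}/\Delta_n ,
\end{equation}
and \eqref{eq:anc} completes the proof of part (i).
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Since $P(x)\le R\one$ on $K$, we have $x^y\le C$ for $x\in K$ and $y\in S_0$. If $g$ has full support, $K$ is therefore compact and $\Gamma$ is admissible.

Let $\cC$ be an interior cone. Since $\one\in K$, only points with $x^k\ge1$ matter in \eqref{eq:K}. They are positive, because $k>0$. There is $\tau>0$, independent of $k\in\cC$, such that the vectors $k/\|k\|\pm\tau e_b$ are non-negative combinations of elements of $S_0$, necessarily with bounded coefficients. Hence
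\begin{equation}\label{eq:compact}
\pm\tau\log x_b\le C-\|k\|^{-1}\log x^k\le C .
\end{equation}
So the supremum is attained, in a fixed compact subset of $(0,\infty)^d$.

In both cases a maximizer $x$ lies in $\Gamma$, since otherwise it could be dilated. If $\xi(x)\cdot t<0$, then $B_lt<0$ for some $l$. For small $\tau>0$ we then have $P^l(xe^{\tau t})\le P^l(x)$, so $xe^{\tau t}\in K$ and $k\cdot t\le0$. Thus $k$ is a non-negative multiple of $\xi(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
We no longer assume (C). Choose $S_0$ as in Section~\ref{sec:dyn}. The argument for \eqref{eq:compact} does not use (C), so the maximizers $x$ exist and lie in a compact subset of $K\cap(0,\infty)^d$. For $0<\sigma<1$, Theorem~\ref{thm:domain} gives
\[
g_k\le G(\sigma x)(\sigma x)^{-k}\le C_\sigma\,\sigma^{-\|k\|}e^{-h(k)} .
\]
Letting $\sigma\to1$ proves the upper bound.

For the lower bound we truncate, as in the usual proof of Cram\'er's theorem. Let $P_{[L]}$ consist of the terms of $P$ of degree at most $L$. Take $L$ so large that it retains the monomials indexed by $S_0$ and those used in Lemma~\ref{lem:escape}. Define $K_L$ and $h_L$ from $P_{[L]}$ as in \eqref{eq:K}. The proof of Lemma~\ref{lem:escape} gives
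\[
K_L=\{x\ge0:P_{[L]}^n(x)\le R\one\text{ for all }n\ge1\},
\]
with $R$ independent of $L$. By monotone convergence these closed sets decrease to $K$. The bound \eqref{eq:compact} is uniform in $L$, so $h_L\downarrow h$ in the interior of the cone spanned by $S_0$. There these functions are finite and convex, hence continuous. By Dini's theorem the convergence is uniform on $\{k\in\cC:\|k\|=1\}$.

The point $\bar x:=\lim_nP_{[L]}^n(0)\in[\frac12,1]^d$ is fixed by $P_{[L]}$. So $\widehat P(z):=P_{[L]}(\bar xz)/\bar x$ is a nonlinear polynomial offspring generating function. Its mean matrix is positive and similar to $P_{[L]}'(\bar x)\le P'(\one)$, so it is subcritical. Since $\widehat P(0)>0$, its Yaglom limit charges $S_0$. Thus $\widehat P$ satisfies (A) and (C), $\cC$ is an interior cone for it, and its set of bounded orbits is $K_L/\bar x$.

Apply Theorem~\ref{thm:order}(ii) and \eqref{eq:lower} to $\widehat P$, noting that $\Delta_n\le CN^d$. For each large $k\in\cC\cap\mathbb N^d$ we obtain $j\ge1$ and $y$ with $\|y\|\le C_L$ such that
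\[
\PP_y(Z_j=k)\ge\bar x^{\,y-k}\,\widehat\PP_y(Z_j=k)\ge c_L\|k\|^{-d}e^{-h_L(k)} .
\]
By \eqref{eq:anc}, $g_k$ satisfies the same lower bound with another constant. Let $\|k\|\to\infty$ and then $L\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
We keep working with an iterate of $P$. This preserves the hypotheses and $\alpha$; the period of $\Omega$ is discussed in Step 3. Let $J:=\Lambda'(\log\psi)$, a positive matrix similar to $P'(\psi)$.

\emph{Step 1: matrix products.} By summability, the entries of $M_{j-1}\cdots M_l$ and $J^{j-l}$ have ratios that tend to $1$ as $l\to\infty$, uniformly in $j>l$. By the Perron--Frobenius theorem, $\lambda^{-j}M_{j-1}\cdots M_l$ is therefore a Cauchy sequence for each $l$. Its limit is fixed by $J/\lambda$ and has rows proportional to $\nu_l$. By \eqref{eq:nu},
\begin{equation}\label{eq:PF}
\lambda^{-j}M_{j-1}\cdots M_l\longrightarrow\varphi\,\bar\nu_l,\qquad\bar\nu_l:=\nu_l/N,
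\end{equation}
for one right Perron vector $\varphi$ of $J$. Here $\bar\nu_l$ does not depend on $N$. It also follows that $\mu_l\asymp\lambda^l$, and that the direction of $\nu_l$ tends to that of a left Perron vector $\ell$ of $J$.

In a suitable norm, the restriction of $J$ to $\ell^\perp$ has norm less than some $\lambda_1<\sqrt\lambda$. By continuity the same holds for the restriction of $M_l$ to $\nu_l^\perp$ when $l$ is large. If $v\perp\xi$, then $A_lv\perp\nu_l$, and so $\|A_lv\|\le C\lambda_1^l\|v\|$. Hence
\[
W(v):=\sum_{l\ge0}\bar\nu_{l+1}H_l(A_lv)<\infty,\qquad Q_j(v)\le C\lambda^j\|v\|^2,\qquad Q_j(\one)\le C\lambda^{2j}.
\]
Write real vectors as $t=u\one/N+v/\sqrt N$, with $u\in\mathbb R$ and $v\perp\xi$. Then $|u|=|\nu_nA_nt|\le C\|A_nt\|$ and $Q_n(t)\ge cN\|t\|^2+c\|A_nt\|^2$. Consequently
\begin{equation}\label{eq:uv}
\|t\|^2+Q_n(t)\asymp u^2+\|v\|^2,\qquad\Delta_n\asymp N^{(d+1)/2}.
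\end{equation}

\emph{Step 2: a scaling limit.} Let $\widetilde Z$ be the process with generating function $P(\psi z)/\psi$. Then $\lambda^{-p}\widetilde Z_p\cdot\varphi$ is a non-negative martingale. By its almost sure convergence, the limit
\[
\Pi(\omega):=\lim_{p\to\infty}P^p\big(\psi e^{\lambda^{-p}\omega\varphi}\big)
\]
exists for $\re\omega<0$, and $\Pi(\lambda\omega)=P(\Pi(\omega))$.

Let $N\to\infty$ along a sequence, and let $n$ be integers with $N\lambda^{-n}\to\beta\in(0,\infty)$. Such $n$ differ from $n(x,N)$ by a bounded amount, which does not affect our estimates. Fix $v\perp\xi$ and $\zeta$ with $\re\zeta<0$. We claim that
\begin{equation}\label{eq:scaling}
P^n\big(xe^{\zeta/N+\ii v/\sqrt N}\big)\longrightarrow\Pi(\omega),\qquad\omega:=\big(\zeta-\tfrac12W(v)\big)/\beta .
\end{equation}
Fix a large $p$ and put $j=n-p$. Apply Lemma~\ref{lem:exp} with $\ii t=\zeta\one/N+\ii v/\sqrt N$. By \eqref{eq:duhamel} and the bounds on $Q_j$,
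\[
w_j=\frac\zeta NA_j\one+\frac{\ii}{\sqrt N}A_jv-\frac1{2N}\sum_{l<j}M_{j-1}\cdots M_{l+1}H_l(A_lv)+O(\lambda^{-3p/2}).
\]
By \eqref{eq:PF} and dominated convergence, the explicit terms tend to $\lambda^{-p}\omega\varphi$. For large $n$, the points $e^{\theta_j+w_j}$ and $\psi e^{\lambda^{-p}\omega\varphi}$ are thus at distance $O(\lambda^{-3p/2})$. Both lie in the polydisc $|z|\le\psi$, on which $P^p$ has Lipschitz constant $O(\lambda^p)$. Their images under $P^p$ are at distance $O(\lambda^{-p/2})$. Letting $p\to\infty$ proves \eqref{eq:scaling}.

\emph{Step 3: inversion.} By \eqref{eq:inside}, the points in \eqref{eq:scaling} stay in a compact subset of the domain of convergence of $G$, locally uniformly in $\zeta$. Put $\Psi:=G\circ\Pi-1$. For $t=u\one/N+v/\sqrt N$, \eqref{eq:inv} gives
\begin{equation}\label{eq:Psi}
N^{-\alpha}F_t(\zeta/N)\longrightarrow\beta^{-\alpha}\,\Psi\Big(\frac{\zeta+\ii u-W(v)/2}{\beta}\Big),\qquad\re\zeta<0 .
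\end{equation}
By Vitali's theorem the derivatives in $\zeta$ converge too.

Change variables to $(u,v)$ in \eqref{eq:fourier}. The Jacobian is a constant times $N^{-(d+1)/2}$, and $k\cdot t\to u$. The integrand divided by $N^{s+\alpha}$ is bounded, by \eqref{eq:all}. By \eqref{eq:far} and \eqref{eq:s}, the integral of its modulus outside $U_{n-p}$, in the new variables, is $O(2^{-p})$. By \eqref{eq:uv}, $U_{n-p}$ is bounded in these variables for fixed $p$. Hence $g_kx^kN^{(d+1)/2-\alpha}$ converges to a number $\Omega(\beta)$ determined by the right side of \eqref{eq:Psi}. This number is positive by \eqref{eq:goal}.

The martingale argument also applies to the original $P$, and it gives the same function $\Pi$. So $\Psi(\lambda\omega)=\lambda^{-\alpha}\Psi(\omega)$ holds with the original $\lambda$. The right side of \eqref{eq:Psi} is therefore invariant under $\beta\mapsto\lambda\beta$, and so is $\Omega$. Every $\beta>0$ arises from some sequence of vectors $k$, and the limit is the same along all such sequences. A diagonal argument then shows that $\Omega$ is continuous. Finally, every sequence of vectors $k$ as in the theorem has a subsequence of the kind considered, which proves the asymptotic formula.\qed

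\end{document}
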